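\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\var}{\operatorname{var}}
\begin{document}

\title{Interference Channel with an Untrusted Out-of-Band Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-user Gaussian interference channel (IC) with an out-of-band relay is
studied under one additional requirement: the pair of messages must remain
secret from the relay, in the weak sense. The relay follows the protocol and
does not hear the IC, and the terminals share no keys. We ask what such a relay
can do about interference.

If the sources reach the relay over orthogonal links (Type-I), it can do
nothing. The secrecy capacity region equals the capacity region of the IC
alone, however good the links are.

If the signals of the sources add up at the relay (Type-II), the relay acts as
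a substitute for transmitter cooperation, although it cannot talk to the
sources. For every Gaussian IC, the secrecy capacity region lies inside the
dirty-paper region of the two-antenna broadcast channel with covariance
constraint $\mathrm{diag}(P_1,P_2)$. It converges to that region as the energy
received on the relay links grows, provided that each hop has at least two
channel uses per use of the IC. For finite links, the secrecy sum-capacity is
found to within $7$ bits per use of the IC plus $2$ bits per use of the
sources-to-relay channel, whenever the relay-to-destination gains are equal or
the first hop is the bottleneck. The limiting region for large relay bandwidth
is also found for every finite deterministic IC.
\end{abstract}

\section{Introduction}

A terminal with several radio interfaces can enlist a neighboring device as a
relay in a second band. Sahin, Simeone and Erkip \cite{SSE} modelled this by an
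interference channel (IC) operating in parallel with an out-of-band relay
channel (OBRC), and called the system IC-OBR. In their Type-I model the sources
have orthogonal links to the relay, and in their Type-II model they share a
multiple access channel (MAC). They identified conditions under which the relay
should deliver message bits to the intended destination (\emph{signal
relaying}) or to the other one (\emph{interference forwarding}).

Both operations disclose message bits to the relay. In the motivating scenario,
however, the relay may belong to someone else's network. It is then natural to
ask whether a relay that must learn nothing about the messages can still
mitigate interference, and by how much.

A noiseless example suggests the answer. Let $Y_i=h_{i1}X_1+h_{i2}X_2$ over a
finite field, with nonzero gains that form an invertible matrix. This IC
carries one symbol per use in total. Let the sources send \emph{uniform noise}
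$X_1,X_2$ on the IC, and let them use an additive MAC twice, so that the relay
receives
\[
(W_1+h_{11}X_1)+h_{12}X_2=W_1+Y_1,\qquad h_{21}X_1+(W_2+h_{22}X_2)=W_2+Y_2 .
\]
The pair $(Y_1,Y_2)$ is uniform, so the relay learns nothing about $(W_1,W_2)$.
When it broadcasts the two sums, each destination removes its own pad. Two
symbols are delivered, as if the sources were co-located. This paper determines
how far this effect extends to noisy channels and to relay links of limited
capacity.

Three lines of earlier work are relevant. The first concerns the IC-OBR with a
trusted relay. After \cite{SSE}, Tian and Yener \cite{TY} approximated the
symmetric capacity of the symmetric Type-II channel, to within $1.15$ bits for
equal hop bandwidths. Their relay forwards sums of message codewords, which the
destinations resolve using the IC.

The second concerns \emph{untrusted relays} \cite{Oohama}. For one
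source-destination pair, He and Yener \cite{HY1} proved that an untrusted relay
reached by an orthogonal link is useless. They also showed that an untrusted
relay can carry secret data when it is jammed by a friendly node \cite{HY2}, a
form of cooperative jamming \cite{Tekin}. Koyluoglu and El Gamal \cite{KE}
studied the IC with an external eavesdropper, whose presence can only reduce
the capacity region.

The third concerns \emph{transmitter cooperation}. Full cooperation turns the
IC into a broadcast channel, for which dirty-paper coding (DPC) \cite{Costa} is
optimal \cite{WSS}. Wang and Tse \cite{WT} approximated the capacity region
when the sources are joined by conferencing links of finite capacity. In these
models the sources learn about each other's messages, whereas in the IC-OBR a
source receives nothing.

To our knowledge, the IC-OBR with an untrusted relay has not been considered
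before. We show that its behavior is that of the second line of work for
Type-I, where the relay is useless, and that of the third for Type-II. A strong
Type-II OBRC yields a DPC region in the limit. A finite one yields, up to a
bounded gap and under the conditions given in the abstract, a sum-capacity of
the same form as for conferencing transmitters.

Section II gives the models. Sections III and IV treat Type-I and Type-II,
respectively, and Section V concludes. The proofs are in the appendices.

\emph{Notation}: Logarithms are in base $2$, $\C(x)=\frac12\log(1+x)$ and
$x^+=\max\{x,0\}$.

\section{System Models}

Source $S_i$ has a uniform message $W_i\in[1,2^{nR_i}]$ for destination $D_i$,
$i=1,2$. The IC has unit direct gains, cross gains $a_{12},a_{21}$ and powers
$P_1,P_2>0$. We scale its inputs to unit power and write
\begin{equation}
Y_i=h_{i1}X_1+h_{i2}X_2+Z_i=\bh_i^T\mathbf X+Z_i,
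\end{equation}
where $\bh_1^T=(\sqrt{P_1},\,a_{21}\sqrt{P_2})$ and
$\bh_2^T=(a_{12}\sqrt{P_1},\,\sqrt{P_2})$ are the rows of a matrix $\mathbf H$.
All noises in the paper are independent standard Gaussian variables. Each power
constraint limits the expected power, averaged over the uses of the link
concerned.\footnote{This is the convention used in the rate expressions of
\cite{SSE}.}

\subsection{IC-OBR Type-I}

There are four orthogonal links, $Y_{iR}=b_iX_{iR}+Z_{iR}$ from $S_i$ to the
relay and $Y_{Ri}=c_iX_{Ri}+Z_{Ri}$ from the relay to $D_i$. Their bandwidths
and powers are arbitrary. We write $Y_R=(Y_{1R},Y_{2R})$.

\subsection{IC-OBR Type-II}

For $n$ uses of the IC there are $\eta_{MAC}n$ uses of the MAC and
$\eta_{BC}n$ uses of a broadcast channel, given by
\begin{equation}
Y_R=b_1X_{1R}+b_2X_{2R}+Z_R,\qquad Y_{Ri}=c_iX_R+Z_{Ri}.
\end{equation}
The powers are $P_{1R}$, $P_{2R}$ and $P_R$.

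\subsection{Achievable Rates}

Symbols for OBRC signals henceforth denote whole blocks. Source $S_i$ generates
$(X_i^n,X_{iR})$ from $W_i$ and private randomness, so that
\[
G_1=(W_1,X_1^n,X_{1R})\quad\text{and}\quad G_2=(W_2,X_2^n,X_{2R})
\]
are independent. The relay transmits a function of $Y_R$, and $D_i$ decodes
from $O_i=(Y_i^n,Y_{Ri})$. The code is known to everyone. A rate pair is
achievable if the error probability tends to zero and
\begin{equation}\label{sec}
\tfrac1n I(W_1,W_2;Y_R)\to0 .
\end{equation}
No secrecy is required between the two pairs. The closures of the sets of
achievable rates are denoted by $\R_I$ and $\R_{II}$. They are convex by time
sharing. The ordinary capacity region of the IC without a relay is $\R_{IC}$.

\section{Analysis of IC-OBR Type-I}

\textbf{Proposition 1 (Secrecy capacity region, Type-I):} For all channel
gains, powers and bandwidths, $\R_I=\R_{IC}$. The same holds when the Gaussian
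IC is replaced by any discrete memoryless IC.

\emph{Proof:} Appendix B.

\textbf{Remark 1:} This is a two-pair counterpart of the negative result of
\cite{HY1}. Like \cite[Proposition 3]{SSE}, it does not require knowledge of
$\R_{IC}$. The proof uses only the fact that the sources remain independent
given what the relay has seen. Conditioning on a sum destroys this
independence, and this is the source of all the gains below.

\section{Analysis of IC-OBR Type-II}

\subsection{Outer Bound}

Let $\R_{DPC}$ be the convex hull of the nonnegative pairs that satisfy
\begin{equation}\label{dpc}
R_1\le \C(\|\bh_1\|^2)-\C(\bh_1^T\mathbf B\bh_1),\qquad
R_2\le \C(\bh_2^T\mathbf B\bh_2)
\end{equation}
for some $\mathbf 0\preceq\mathbf B\preceq\mathbf I$, or the same conditions
with the users exchanged. By \cite{WSS}, this is the capacity region of the
broadcast channel $Y_i=\bh_i^T\mathbf X+Z_i$ when every codeword obeys
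$\frac1n\sum_t\mathbf x_t\mathbf x_t^T\preceq\mathbf I$. (In the usual
description of DPC, any unused covariance can be given to the user encoded
first, which yields (\ref{dpc}).) Before scaling, the constraint matrix is
$\mathrm{diag}(P_1,P_2)$.

To account for finite links, let $\nu_1=h_{11}^2/(1+h_{21}^2)$,
$\nu_2=h_{22}^2/(1+h_{12}^2)$ and
\begin{align*}
s_1&=\C(\nu_1)+\C(\|\bh_2\|^2), & s_2&=\C(\nu_2)+\C(\|\bh_1\|^2),\\
s_3&=\C(h_{12}^2+\nu_1)+\C(h_{21}^2+\nu_2), & s_4&=\C(h_{11}^2)+\C(h_{22}^2),\\
s_0&=\min\{s_1,s_2,s_3,s_4\}, &
s_M&=\tfrac12\log\det(\mathbf I+\mathbf H\mathbf H^T).
\end{align*}
The first four quantities are sum-rate bounds for the IC of the kind used in
\cite{ETW}. Define
\begin{equation}\label{Phi}
\Phi(r)=\min\Big\{s_0+r,\ \frac{s_1+s_2+r}{2},\ s_M\Big\},
\end{equation}
and, with $\beta=\min_i b_i^2P_{iR}$,
\begin{align*}
r^+&=\min\{\eta_{MAC}\C(\beta),\ \eta_{BC}\C(\max\nolimits_i c_i^2P_R)\},\\
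r^-&=\min\{\eta_{MAC}\C(\beta),\ \eta_{BC}\C(\min\nolimits_i c_i^2P_R)\}.
\end{align*}

\textbf{Proposition 2 (Outer bound, Type-II):} For all parameters,
$\R_{II}\subseteq\R_{DPC}$, and every pair in $\R_{II}$ satisfies
$R_1+R_2\le\Phi(r^+)$.

\emph{Proof:} Appendix C.

\subsection{Review of Capacity Results}

Each part of Proposition 2 is matched by its own scheme. For a strong OBRC, the
sources send noise on the IC, as in the introductory example, and the whole of
$\R_{DPC}$ is approached (Proposition 3). For a finite OBRC, each source
beamforms a random stand-in for part of the other's message, and the relay
tells the destinations the difference between the two. This attains $\Phi(r^-)$
up to a bounded gap (Proposition 4), and gives the optimal bandwidth allocation
at high power (Proposition 5). The first scheme also extends to ICs with no
linear structure (Proposition 6).

\subsection{Capacity Region for a Strong OBRC}

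Let $\Gamma=\min_i\min\{\eta_{MAC}b_i^2P_{iR},\ \eta_{BC}c_i^2P_R\}$. This is
the smallest energy received on a relay link per use of the IC. It can be made
large through the gains, the powers or the bandwidths.

\textbf{Proposition 3 (Strong OBRC):} For every Gaussian IC and every
$\delta>0$ there is a finite $\Gamma_0$ with the following property. If
$\eta_{MAC},\eta_{BC}\ge2$ and $\Gamma\ge\Gamma_0$, then
\[
\big((R_1-\delta)^+,(R_2-\delta)^+\big)\in\R_{II}
\quad\text{for all }(R_1,R_2)\in\R_{DPC}.
\]
Hence $\R_{II}$ converges to $\R_{DPC}$ as $\Gamma\to\infty$ with
$\eta_{MAC},\eta_{BC}\ge2$.

\emph{Proof:} Appendix D.

\textbf{Remark 2:} A broadcast encoder chooses auxiliary codewords and then
computes its inputs. Here the order is reversed. The inputs are drawn
independently, the MAC computes the auxiliary variables from them, and these
serve as pads for the messages. A similar reversal is used as a proof device
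for Marton's region in \cite{YAG}; the OBRC carries it out physically. The
inputs remain uncorrelated, which explains the matrix constraint in place of
per-antenna power constraints.

\textbf{Remark 3:} The sum-rate in (\ref{dpc}) is an increasing function of
$(1+\bh_2^T\mathbf B\bh_2)/(1+\bh_1^T\mathbf B\bh_1)$. The maximum of this
ratio is the largest generalized eigenvalue of
$(\mathbf I+\bh_2\bh_2^T,\mathbf I+\bh_1\bh_1^T)$. The limiting sum-capacity is
therefore $\frac12\log\Lambda$, where $\Lambda$ is the larger root of
\[
\Lambda^2-\big(2+\|\bh_1\|^2+\|\bh_2\|^2+(\det\mathbf H)^2\big)\Lambda
+(1+\|\bh_1\|^2)(1+\|\bh_2\|^2)=0 .
\]
Take $P_1=P_2=10$ and $a_{12}=a_{21}=2$, as in the examples of \cite{SSE}. The
sum-capacity is $\C(50)\approx2.84$ with no relay or with any untrusted Type-I
relay. It approaches about $4.98$ with an untrusted Type-II relay.

\subsection{Sum-Capacity for Fixed OBRC Bandwidth Allocation}

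Let $C_\Sigma$ be the largest sum-rate in $\R_{II}$.

\textbf{Proposition 4 (Finite OBRC):} For all parameters,
\[
\Phi(r^-)-7-2\eta_{MAC}\ \le\ C_\Sigma\ \le\ \Phi(r^+).
\]
In particular, $C_\Sigma$ is determined to within $7+2\eta_{MAC}$ bits, for
every IC, if $|c_1|=|c_2|$ or if
$\eta_{MAC}\C(\beta)\le\eta_{BC}\C(\min_ic_i^2P_R)$.

\emph{Proof:} Appendix E.

\textbf{Remark 4:} By (\ref{Phi}), a relay bit is worth one bit, half a bit or
nothing, depending on which term is active. The same three slopes occur for
conferencing transmitters in \cite{WT}, with $r$ in the role of the total
capacity of the two conferencing links. The layering in Appendix E, namely
Han--Kobayashi codewords \cite{HK} plus nearly zero-forced cooperative
codewords, is taken from \cite{WT}. The new steps are to form the beams without
a conference, and to prove a converse in which the dependence created by the
relay replaces the conference messages.

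\subsection{Variable OBRC Bandwidth Allocation}

\textbf{Proposition 5 (Degrees of freedom):} Let all gains be fixed and
nonzero, let $a_{12}a_{21}\ne1$, and let all powers equal $P$. Then
\[
\lim_{P\to\infty}\frac{C_\Sigma}{\C(P)}
=\min\Big\{2,\ 1+\tfrac12\min\{\eta_{MAC},\eta_{BC}\}\Big\}.
\]
Under the constraint $\eta_{MAC}+\eta_{BC}=\eta$, the equal split maximizes
this limit and gives $\min\{2,1+\eta/4\}$.

\emph{Proof:} After division by $\C(P)$, the quantities $s_1,s_2$ tend to $1$,
the quantities $s_3,s_4,s_M$ tend to $2$, and both $r^+$ and $r^-$ tend to
$\min\{\eta_{MAC},\eta_{BC}\}$. Apply Proposition 4. $\Box$

\subsection{Discrete Memoryless ICs}

The preceding schemes use the fact that the IC and the MAC are both linear.
With enough relay bandwidth, no such match is needed.

\textbf{Proposition 6 (Discrete memoryless IC):} Replace the Gaussian IC by a
memoryless IC with finite alphabets. Keep the Type-II OBRC, with fixed nonzero
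gains and powers, and let $\eta_{MAC},\eta_{BC}\to\infty$.

(\emph{i}) For every distribution $p(x_1)p(x_2)p(u_1,u_2|x_1,x_2)$ on finite
alphabets, the Marton pair
$\big(I(U_1;Y_1),\,[I(U_2;Y_2)-I(U_1;U_2)]^+\big)$ is a limit of achievable
pairs.

(\emph{ii}) If $Y_1$ and $Y_2$ are functions of $(X_1,X_2)$, then $\R_{II}$
converges to the convex hull of the union, over $p(x_1)p(x_2)$, of the regions
\[
R_1\le H(Y_1),\qquad R_2\le H(Y_2),\qquad R_1+R_2\le H(Y_1,Y_2).
\]

\emph{Proof:} Appendix F.

\textbf{Remark 5:} Part (\emph{ii}) needs no injectivity assumption on the IC.
The proof uses additive randomized encodings, which were introduced in
\cite{HIKR} and constructed with statistical security for all finite functions
in \cite{BEGI}.

\section{Concluding Remarks}

When the relay is trusted, orthogonalizing its incoming links costs some
efficiency. When it is untrusted, orthogonalization removes its entire benefit.
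With superposition, a relay that learns nothing about the messages provides the
interference management of a two-antenna transmitter, exactly so in the limit
of a strong OBRC.

Several questions remain. For finite links we have approximated only the
sum-capacity, and the bounds may be far apart when the weaker
relay-to-destination link is the bottleneck and $|c_1/c_2|$ is far from one. We
have not determined whether a finite OBRC can attain $\R_{DPC}$ exactly, and we
have not treated strong secrecy.

\section*{Appendix}

\section*{A. Two Preliminary Steps}

\emph{A converse step.} Consider a sequence of reliable codes satisfying
(\ref{sec}). Let $Q$ be either $(Y_{R1},Y_{R2})$ or $(Y_R,Y_{R1},Y_{R2})$. It
is generated from $Y_R$ and independent noise, so $I(W_1,W_2;Q)=o(n)$. Fano's
inequality gives
\begin{equation}\label{fano}
nR_i\le I(W_i;Y_i^n|Q)+o(n),\qquad
n(R_1+R_2)\le I(W_1,W_2;Y_1^n,Y_2^n|Q)+o(n).
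\end{equation}
Since the messages are independent, we also have
\begin{equation}\label{ind}
I(W_1;W_2|Q)\le I(W_1;Q|W_2)=o(n).
\end{equation}
The noise of the IC is independent of $(G_1,G_2,Q)$.

\emph{A coding step.} The following is the usual multiple access wiretap
argument \cite{Tekin,KE}.

\textbf{Lemma 1:} Fix a scheme over $n$ uses of the IC in which $S_i$ maps a
random input $T_i$ and private randomness to its signals. Suppose that $T_1$
and $T_2$ are independent, that the power constraints hold, and that the mutual
informations below are finite. Then the pair given by
\[
nR_1=[I(T_1;O_1)-I(T_1;Y_R)]^+,\qquad nR_2=[I(T_2;O_2)-I(T_2;Y_R|T_1)]^+
\]
belongs to $\R_{II}$.

\emph{Proof:} Use the scheme $N$ times, with i.i.d.\ codebooks
$T_i^N(w_i,j_i)$, jointly denoted by $\mathsf C$. Per use of the scheme, the
message $W_i$ has rate $(nR_i-\delta)^+$. The indices $J_i$ are chosen
uniformly and have rates $\tilde R_1=[I(T_1;Y_R)-\delta]^+$ and
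$\tilde R_2=[I(T_2;Y_R|T_1)-\delta]^+$.

If $W_i$ has positive rate, the total rate of its codebook is below
$I(T_i;O_i)$, so $D_i$ can decode. Given $W=(W_1,W_2)$, the relay could decode
$J_1$ and then $J_2$. Thus
\begin{align*}
I(W;Y_R^N|\mathsf C)
&=I(W,J_1,J_2;Y_R^N|\mathsf C)-I(J_1,J_2;Y_R^N|W,\mathsf C)\\
&\le NI(T_1,T_2;Y_R)-N(\tilde R_1+\tilde R_2)+o(N)\le2N\delta+o(N).
\end{align*}
The empirical powers converge in $L^1$ to their means, and hence so do their
conditional expectations given $\mathsf C$. By Markov's inequality, some
codebooks have vanishing error, leakage at most $4N\delta+o(N)$, and powers
exceeding the limits by at most $o(1)$. Idling for a vanishing fraction of the
time removes this excess. Finally, let $\delta$ tend to zero slowly. $\Box$

\section*{B. Proof of Proposition 1}

Ignoring the relay achieves $\R_{IC}$. For the converse, take
$Q=(Y_R,Y_{R1},Y_{R2})$. The pairs $(G_1,Y_{1R})$ and $(G_2,Y_{2R})$ are
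independent, so $G_1$ and $G_2$ are independent given $Q$. Given $Q$ we then
have the Markov chain $W_i\to X_i^n\to Y_i^n$, and (\ref{fano}) yields
\[
nR_i\le I(X_i^n;Y_i^n|Q)+o(n).
\]
For each value $q$, the rates $\frac1nI(X_i^n;Y_i^n|Q=q)$, $i=1,2$, are
achievable on the IC alone, at the powers conditioned on $Q=q$. It suffices to
code over blocks of length $n$ with the conditional input distributions and to
treat interference as noise. Time sharing over $q$ restores the original power
constraints. Hence $(R_1,R_2)\in\R_{IC}$. $\Box$

\section*{C. Proof of Proposition 2}

The individual error probabilities and the leakage do not depend on the joint
law of $(Z_{R1},Z_{R2})$. We may therefore take the weaker of $Y_{R1},Y_{R2}$
to be a degraded version of the stronger. Let $Q=(Y_{R1},Y_{R2})$.

\emph{The DPC bound.} Marton's theorem \cite{Marton} states that a broadcast
channel supports the rates $I(U_1;Y_1)$ and $[I(U_2;Y_2)-I(U_1;U_2)]^+$ for any
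joint law of $U_1$, $U_2$ and the input, with codewords typical for that law.
Apply it to blocks of length $n$ under the conditional law given $Q=q$, with
$U_i=W_i$ and input $\mathbf X^n-E[\mathbf X^n]$, where the mean is
unconditional. Then time-share over $q$. By (\ref{fano}) and (\ref{ind}), the
resulting rates are at least $R_i-o(1)$.

The average second-moment matrix of the input is
$\frac1n\sum_t\mathrm{Cov}(\mathbf X_t)$. It is diagonal, because $X_1^n$ and
$X_2^n$ are independent, and so it is at most $\mathbf I$. Typical codewords
therefore meet the matrix constraint $(1+\delta)\mathbf I$. Apply the theorem
of \cite{WSS} and let $\delta\to0$ to obtain $(R_1,R_2)\in\R_{DPC}$.

\emph{The dependence created by the relay.} Since $G_1$ and $G_2$ are
independent,
\[
I(G_1;G_2|Q)\le I(G_1;Q|G_2)\le\min\{I(G_1;Y_R|G_2),\,I(X_R;Q)\}.
\]
The two terms are at most $n\eta_{MAC}\C(b_1^2P_{1R})$ and
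$n\eta_{BC}\C(\max_ic_i^2P_R)$, respectively. The same holds with the sources
exchanged, so $I(G_1;G_2|Q)\le nr^+$. Put $\kappa_1=I(W_1;G_2|Q)$ and
$\kappa_2=I(W_2;G_1|Q)$. The chain rule gives
\[
I(G_1;G_2|Q)\ge\kappa_1+I(G_1;W_2|W_1,Q)=\kappa_1+\kappa_2-I(W_1;W_2|Q).
\]
By (\ref{ind}),
\begin{equation}\label{kappa}
\kappa_1+\kappa_2\le nr^++o(n).
\end{equation}
Moreover, for any random variable $F$,
\begin{equation}\label{genie}
I(W_1;F|Q)\le\kappa_1+I(W_1;F|G_2,Q).
\end{equation}

\emph{The sum-rate bound.} We use the side information of \cite{ETW}, namely
$F_1=h_{21}X_1^n+Z_2^n$ and $F_2=h_{12}X_2^n+Z_1^n$. Let $\zeta=h(Z_1^n)$,
$\mu_1=h(F_1|G_2,Q)-\zeta$ and $\mu_2=h(F_2|G_1,Q)-\zeta$. Subtracting
$h_{11}h_{21}F_1/(1+h_{21}^2)$ and bounding entropy by variance gives
\begin{equation}\label{lin}
h(h_{11}X_1^n+Z_1^n|F_1)\le\zeta+n\C(\nu_1),\qquad
h(Y_1^n|F_1)\le\zeta+n\C(h_{12}^2+\nu_1).
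\end{equation}
Here $Q$ is absent, so the two inputs are independent. We claim that
$I(W_1;Y_1^n|Q)$ is at most each of
\begin{subequations}
\begin{align}
&\kappa_1+n\C(h_{11}^2),\label{ba}\\
&\kappa_1+\mu_1+n\C(\nu_1),\label{bb}\\
&n\C(\|\bh_1\|^2)-\mu_2,\label{bc}\\
&\kappa_1+\mu_1-\mu_2+n\C(h_{12}^2+\nu_1).\label{bd}
\end{align}
\end{subequations}
Bound (\ref{ba}) follows from (\ref{genie}) with $F=Y_1^n$. Bound (\ref{bb})
follows from (\ref{genie}) with $F=(F_1,Y_1^n)$, together with (\ref{lin}).
Bound (\ref{bc}) follows from
$I(W_1;Y_1^n|Q)\le h(Y_1^n)-h(Y_1^n|G_1,Q)$. For (\ref{bd}), write
\[
I(W_1;Y_1^n|Q)\le I(W_1;F_1|Q)+h(Y_1^n|F_1)-h(Y_1^n|F_1,G_1,Q).
\]
The first term is at most $\kappa_1+\mu_1$ by (\ref{genie}). The last entropy
equals $h(F_2|Z_2^n,G_1,Q)=\mu_2+\zeta$.

Symmetric bounds hold for user 2. Add (\ref{bb}) for one user to (\ref{bc}) for
the other, add the two versions of (\ref{bd}), and add the two versions of
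(\ref{ba}). Up to $o(n)$, we find that $n(R_1+R_2)$ is at most each of
\[
ns_1+\kappa_1,\qquad ns_2+\kappa_2,\qquad ns_3+\kappa_1+\kappa_2,\qquad
ns_4+\kappa_1+\kappa_2 .
\]
With (\ref{kappa}), these four bounds give the first term of $\Phi(r^+)$, and
the average of the first two gives the second term. The third term follows from
(\ref{fano}) and $h(Y_1^n,Y_2^n)-2\zeta\le ns_M$. $\Box$

\section*{D. Proof of Proposition 3}

By compactness, continuity, symmetry and time sharing, it suffices to approach
the corner of (\ref{dpc}) for a fixed $\mathbf B$ with
$\mathbf 0\prec\mathbf B\prec\mathbf I$.

\emph{Auxiliary variables.} Let $\mathbf X=\mathbf X'+\mathbf X''$, where the
two terms are independent centered Gaussian vectors with covariances
$\mathbf I-\mathbf B$ and $\mathbf B$. Put
\[
U_1=\bh_1^T\mathbf X',\qquad
U_2=\bh_2^T\mathbf X''+\alpha\bh_2^T\mathbf X',\qquad
\alpha=\frac{\bh_2^T\mathbf B\bh_2}{1+\bh_2^T\mathbf B\bh_2}.
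\]
Then $I(U_1;Y_1)$ equals the first bound in (\ref{dpc}). By data processing and
Costa's identity \cite{Costa},
\[
I(U_2;Y_2)-I(U_2;U_1)\ge I(U_2;Y_2)-I(U_2;\mathbf X')
=\C(\bh_2^T\mathbf B\bh_2).
\]
The vector $\mathbf U=(U_1,U_2)^T$ has nonsingular covariance. By linear
regression, $\mathbf U=\mathbf l_1X_1+\mathbf l_2X_2+\mathbf N$ for fixed
vectors $\mathbf l_1,\mathbf l_2$ and a Gaussian vector $\mathbf N$ independent
of $\mathbf X$. Since $\mathrm{Cov}(\mathbf X)=\mathbf I$, the variables $X_1$,
$X_2$ and $\mathbf N$ are mutually independent.

\emph{The scheme.} We apply Lemma 1 with $n=1$ and $T_i\sim\mathcal N(0,\tau)$.
Source $S_1$ privately draws $(X_1,\mathbf N)$, and $S_2$ privately draws
$X_2$. They send $X_1$ and $X_2$ on the IC, and form
\[
\mathbf A_1=(T_1,0)^T+\mathbf l_1X_1+\mathbf N,\qquad
\mathbf A_2=(0,T_2)^T+\mathbf l_2X_2 .
\]
The sum $\mathbf E=\mathbf A_1+\mathbf A_2$ has components $E_i=T_i+U_i$. Let
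$v$ bound the variances of the components of $\mathbf A_1$ and $\mathbf A_2$.
Source $S_i$ sends $\sqrt{\beta/v}\,\mathbf A_i/b_i$ on the MAC, repeated
$\lfloor\eta_{MAC}/2\rfloor\ge\eta_{MAC}/4$ times.

The rescaled average of the received vectors is a sufficient statistic for the
relay. It equals $\mathbf E$ plus white Gaussian noise of variance at most
$4v/\Gamma$. The relay scales this vector to its power limit and repeats it
$\lfloor\eta_{BC}/2\rfloor$ times. For fixed $\tau$, each destination thus
obtains $\mathbf E$ plus Gaussian noise of variance $O(1/\Gamma)$.

\emph{The rates.} All variables are jointly Gaussian, and the conditional
variances below are positive. The mutual informations are therefore continuous
as the added noises vanish. Letting $D_i$ use only $Y_i$ and its estimate of
$E_i$, Lemma 1 gives rates that tend, as $\Gamma\to\infty$, to at least
\begin{align*}
I(T_1;E_1,Y_1)-I(T_1;\mathbf E)
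&=\C\Big(\frac{\tau}{\var(U_1|Y_1)}\Big)
-\C\Big(\frac{\tau}{\var(U_1|E_2)}\Big),\\
I(T_2;E_2,Y_2)-I(T_2;\mathbf E|T_1)
&=\C\Big(\frac{\tau}{\var(U_2|Y_2)}\Big)
-\C\Big(\frac{\tau}{\var(U_2|U_1)}\Big).
\end{align*}
As $\tau\to\infty$ we have $\var(U_1|E_2)\to\var(U_1)$, so these expressions
tend to $I(U_1;Y_1)$ and $I(U_2;Y_2)-I(U_2;U_1)$. Choose first $\tau$ and then
$\Gamma_0$ large enough. $\Box$

\section*{E. Proof of Proposition 4}

The upper bound is part of Proposition 2, and either of the stated conditions
gives $r^+=r^-$. For the lower bound, let $r=(r^--\eta_{MAC})^+$. By
(\ref{Phi}), $(\Phi(r)-s_1)^++(\Phi(r)-s_2)^+\le r$. We can therefore choose
$k_1,k_2\ge0$ with
\begin{equation}\label{k}
k_1+k_2=r,\qquad s_i+k_i\ge\Phi(r),\quad i=1,2.
\end{equation}
Let $\mathbb I=[-\frac12,\frac12)$, and let $\langle\cdot\rangle$ denote
componentwise reduction modulo $1$ into $\mathbb I$.

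\emph{Codeword generation and encoding.} The input $T_i$ of $S_i$ consists of
three independent uniform indices $w_{ic},w_{ip},w_{iz}$ (common, private and
zero-forced). Their rates are $R_{ic}$, $R_{ip}$ and $R_{iz}\le k_i$. The first
two select codewords $U_{ic}$ and $U_{ip}$ from independent codebooks drawn
uniformly from $\mathbb I^n$.

The index $w_{iz}$ is an integer in $[1,L_i]$, with $L_i=2^{nR_{iz}}$. The
\emph{other} source privately draws a stand-in $K_i$, uniform on the same set.
The two sources form, respectively,
\[
U_{iz}=\langle d_i+w_{iz}g_i\rangle,\qquad U'_{iz}=\langle d_i'+K_ig_i\rangle .
\]
Here $d_i,d_i',g_i$ are independent, uniform on $\mathbb I^n$, and part of the
random code.

For $j\ne i$, let $\mathbf v_i=(v_{i1},v_{i2})^T$ maximize
$(\bh_i^T\mathbf v)^2$ subject to $\|\mathbf v\|^2+(\bh_j^T\mathbf v)^2=1$. The
maximum is
\begin{equation}\label{gamma}
\gamma_i=\bh_i^T(\mathbf I+\bh_j\bh_j^T)^{-1}\bh_i
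=\frac{\|\bh_i\|^2+(\det\mathbf H)^2}{1+\|\bh_j\|^2},
\quad\text{so that}\quad \C(\gamma_i)+\C(\|\bh_j\|^2)=s_M .
\end{equation}
The inputs to the IC are
\begin{align*}
X_1^n&=\sqrt3\,\big(U_{1c}+(1+h_{21}^2)^{-1/2}U_{1p}
+v_{11}U_{1z}+v_{21}U'_{2z}\big),\\
X_2^n&=\sqrt3\,\big(U_{2c}+(1+h_{12}^2)^{-1/2}U_{2p}
+v_{12}U'_{1z}+v_{22}U_{2z}\big).
\end{align*}
Over the random code, each input is a sum of four independent centered terms of
power at most $1/4$.

\emph{Operation of the OBRC.} The relay is to deliver $V_i=w_{iz}-K_i$,
$i=1,2$, to both destinations. If $r=0$, then $V_1=V_2=0$ and the relay is not
used. Otherwise $\C(\beta)>1$, that is, $\beta>3$. We use computation over the
MAC \cite{NG}, and the one-bit bound on the leakage of a carry from \cite{HY3}.

Source $S_1$ knows $J_1=w_{1z}-2L_1K_2$, and $S_2$ knows $J_2=2L_1w_{2z}-K_1$.
The sum $J=J_1+J_2=V_1+2L_1V_2$ determines $(V_1,V_2)$ and takes at most
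$4L_1L_2$ values. With $\theta=\sqrt{12\beta}$, source $S_i$ sends
\[
X_{iR}=(\theta/b_i)\langle\tilde d_i+J_i\tilde g\rangle ,
\]
where $\tilde d_1,\tilde d_2,\tilde g$ are further independent uniform vectors,
of length $\eta_{MAC}n$. The power is $\beta/b_i^2\le P_{iR}$. The relay
computes
\[
\langle Y_R/\theta\rangle
=\langle\tilde d_1+\tilde d_2+J\tilde g+Z_R/\theta\rangle .
\]
A nonzero integer multiple of $\tilde g$ is uniform modulo $1$, so the
codewords for distinct values of $J$ are pairwise independent and uniform. The
mutual information of this modulo channel is at least
$\frac12\log\frac{12\beta}{2\pi e}$ per use, which exceeds $\C(\beta)-1$ for
$\beta>3$. Since $r\le\eta_{MAC}(\C(\beta)-1)$, the relay decodes $J$. Since
$r<\eta_{BC}\C(\min_ic_i^2P_R)$, it can send $J$ to both destinations.

A sum of two elements of $\mathbb I$ is determined by its residue modulo $1$
and one further bit. Hence, for every realization of the code,
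\begin{equation}\label{leak}
I(T_1,T_2;Y_R)\le I(T_1,T_2;V_1,V_2)+\eta_{MAC}n\le2+\eta_{MAC}n .
\end{equation}
The last step uses $H(V_1,V_2)\le\log(4L_1L_2)$ and
$H(V_1,V_2|T_1,T_2)=\log(L_1L_2)$.

\emph{Decoding.} From $V_i$, the destinations compute
$\Delta_i=(d_i'-d_i-V_ig_i)\bmod1\in[0,1)^n$. Then
\[
U'_{iz}=\langle U_{iz}+\Delta_i\rangle=U_{iz}+\Delta_i-\chi_i,
\qquad\chi_i\in\{0,1\}^n .
\]
Thus the stand-in codeword equals the true one, up to a known shift and a
carry.

For fixed indices and stand-ins, the six transmitted codewords and
$\Delta_1,\Delta_2$ are independent and uniform. A competing codeword
$\langle U_{iz}+(\hat w-w_{iz})g_i\rangle$ with $\hat w\ne w_{iz}$ is uniform
and independent of all of them, because $(U_{iz},g_i,\Delta_i)$ is jointly
uniform. The usual joint typicality analysis for a memoryless MAC, with state
$(\Delta_1,\Delta_2)$ known to the receiver, therefore applies.

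Destination $D_i$ decodes the layers $\mathcal L_i=\{1c,2c,ip,iz\}$. Up to an
arbitrarily small reduction of the rates, it succeeds if, in single-letter
notation,
\begin{equation}\label{mac}
\sum_{\ell\in\mathcal S}R_\ell\le f_i(\mathcal S):=
I(U_{\mathcal S};Y_i|U_{\mathcal L_i\setminus\mathcal S},\Delta_1,\Delta_2)
\quad\text{for all }\mathcal S\subseteq\mathcal L_i .
\end{equation}

We now bound $f_1$. Given the shifts and the carries, $Y_1$ determines
\[
\tilde Y_1=\sqrt3\,\big(h_{11}U_{1c}+h_{12}U_{2c}+\sqrt{\nu_1}\,U_{1p}
+\bh_1^T\mathbf v_1U_{1z}\big)+\tilde Z_1 .
\]
Here $\tilde Z_1$ collects $Z_1$ and the terms in $U_{2p}$ and $U_{2z}$, and
has variance at most $3/2$. The shifts are independent of the six layers and
the noise. Given $\Delta_i$, the carry $\chi_i$ is Bernoulli with parameter
$\Delta_i$, so $H(\chi_i|\Delta_i)=\frac12\log e$.

Let $\rho_1(\mathcal S)$ be the sum, over the layers in $\mathcal S$, of the
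corresponding numbers $h_{11}^2,h_{12}^2,\nu_1,\gamma_1$. Revealing the two
carries adds at most $\log e$ to the mutual information. The entropy power
inequality and $2^{2h(\tilde Z_1)}\le3\pi e$ then give
\begin{equation}\label{three}
f_1(\mathcal S)\ge
I(U_{\mathcal S};\tilde Y_1|U_{\mathcal L_1\setminus\mathcal S})-\log e
\ge\C\Big(\frac{\rho_1(\mathcal S)}{\pi e}\Big)-\log e
\ge\C(\rho_1(\mathcal S))-3,
\end{equation}
since $\pi e^3<64$. The symmetric bound holds for $f_2$.

\emph{The sum-rate.} The constraints (\ref{mac}) at $D_i$ define a polymatroid.
Adding $R_{iz}\le k_i$ gives another polymatroid, whose rank on a set
$\mathcal S$ containing $iz$ is
\[
\hat f_i(\mathcal S)
=\min\{f_i(\mathcal S),\,f_i(\mathcal S\setminus\{iz\})+k_i\}.
\]
Edmonds' theorem \cite{Edmonds} states that the largest coordinate sum in the
intersection of two polymatroids is the minimum, over subsets of the ground
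set, of the first rank of the subset plus the second rank of its complement.
Extend each polymatroid to all six layers by giving the two missing coordinates
a very large bound. The largest sum-rate is then
\[
\min_{\mathcal A\subseteq\{1c,2c\}}\
\hat f_1(\mathcal A\cup\{1p,1z\})+\hat f_2(\mathcal A^c\cup\{2p,2z\}),
\]
where $\mathcal A^c=\{1c,2c\}\setminus\mathcal A$. Put
$\sigma_i(\mathcal A)=\sum_{j:\,jc\in\mathcal A}h_{ij}^2$ and
\[
\phi_i(\mathcal A)=\min\{\C(\sigma_i(\mathcal A)+\nu_i)+k_i,\
\C(\sigma_i(\mathcal A)+\gamma_i)\}.
\]
By (\ref{three}), the sum-rate is at least
$\min_{\mathcal A}[\phi_1(\mathcal A)+\phi_2(\mathcal A^c)]-6$. We claim that,
for every $\mathcal A$,
\begin{equation}\label{cut}
\phi_1(\mathcal A)+\phi_2(\mathcal A^c)\ge\Phi(r)-1 .
\end{equation}

By (\ref{k}) and (\ref{gamma}), for $j\neq i$,
\[
\phi_j(\emptyset)+\C(\|\bh_i\|^2)=\min\{s_j+k_j,s_M\}\ge\Phi(r).
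\]
Since $\phi_j$ is monotone and $\C(x/4)\ge\C(x)-1$, inequality (\ref{cut})
holds as soon as its $i$th term is at least $\C(\|\bh_i\|^2/4)$ for some $i$.
This is the case if $\sigma_1(\mathcal A)\ge\|\bh_1\|^2/4$ or
$\sigma_2(\mathcal A^c)\ge\|\bh_2\|^2/4$.

Suppose that neither of these holds. Then $\mathcal A$ is a singleton, and
$\sigma_1(\mathcal A)$ and $\sigma_2(\mathcal A^c)$ are the squared entries on
one of the two diagonals of $\mathbf H$. Each squared entry on the other
diagonal exceeds three quarters of the squared norm of its row. Therefore
\[
|\det\mathbf H|\ge\big(\tfrac34-\tfrac14\big)\|\bh_1\|\,\|\bh_2\|,
\]
and (\ref{gamma}) gives $\gamma_i\ge\|\bh_i\|^2/4$ for both $i$. If either
$\phi_i$ in (\ref{cut}) equals the second entry of its minimum, the preceding
criterion applies again. Otherwise the left side of (\ref{cut}) is at least
$\min\{s_3,s_4\}+r\ge\Phi(r)$. This proves the claim.

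\emph{Removing the leakage.} We have obtained reliable codes with sum-rate
$\Phi(r)-7-o(1)$. A realization meeting the power constraints is selected as in
the proof of Lemma 1. Apply Lemma 1 to this code. By Fano's inequality and
(\ref{leak}),
\[
C_\Sigma\ge\tfrac1n\big[I(T_1;O_1)+I(T_2;O_2)-I(T_1,T_2;Y_R)\big]
\ge\Phi(r)-7-\eta_{MAC}-o(1).
\]
Finally, $\Phi(r)\ge\Phi(r^-)-\eta_{MAC}$, because $\Phi$ has slope at most
one. $\Box$

\section*{F. Proof of Proposition 6}

We use the following theorem of \cite{BEGI}. For every function $f(u,v)$ on a
product of finite sets and every $\epsilon>0$, there are a finite abelian group
and independently randomized maps $e_1,e_2$ into it with two properties, valid
for all $(u,v)$. First, $f(u,v)$ can be recovered from $e_1(u)+e_2(v)$ with
error probability at most $\epsilon$. Second, the law of $e_1(u)+e_2(v)$ is
within total variation $\epsilon$ of a law that depends only on $f(u,v)$.

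(\emph{i}) Embed the alphabets of $U_1$ and $U_2$ in $\mathbb Z_m$, and let
$T_1,T_2$ be uniform on $\mathbb Z_m$. Source $S_i$ privately draws $X_i$ and
sends it on the IC. Source $S_1$ also draws a table $\Psi$ whose entry at
$(x_1,x_2)$ has law $p(u_1,u_2|x_1,x_2)$. Then $(U_1,U_2)=\Psi(X_1,X_2)$ has
the required joint law with the inputs and outputs. Apply the theorem to
\[
\mathbf E=f\big((T_1,X_1,\Psi),(T_2,X_2)\big)=(T_1+U_1,\ T_2+U_2).
\]

Write the group as a product of cyclic groups. For each factor $\mathbb Z_q$,
let $e_1,e_2\in\{0,\dots,q-1\}$ represent the two encodings. Source $S_1$ forms
the integer $e_1+qK$, with a fresh $K$ uniform on $[1,L]$, and $S_2$ uses
$e_2$. Given $(e_1,e_2)$, the sum of these integers is within total variation
$1/L$ of $((e_1+e_2)\bmod q)+qK$. The sources send their integers repeatedly,
scaled to arrive with equal gains, so that $Y_R$ depends on them only through
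the sums. For sufficiently large bandwidths, the relay recovers the sums and
delivers $\mathbf E$ to both destinations with error probability at most
$2\epsilon$.

For small $\epsilon$ and then large $L$, the law of $(T_1,T_2,Y_R)$ is
arbitrarily close in total variation to one in which $Y_R$ is generated from
$\mathbf E$ alone. This holds uniformly in the bandwidths. The conditional
entropy of a variable on a fixed finite alphabet is uniformly continuous in
total variation, whatever the conditioning alphabet. Lemma 1 therefore gives,
up to an arbitrarily small loss, the rates
\begin{align*}
I(T_1;E_1,Y_1)-I(T_1;\mathbf E)&=H(U_1)-H(U_1|Y_1),\\
I(T_2;E_2,Y_2)-I(T_2;\mathbf E|T_1)&=H(U_2|U_1)-H(U_2|Y_2),
\end{align*}
as claimed.

(\emph{ii}) Taking $U_i=Y_i$ in (\emph{i}), with the users in either order,
gives the two corners of each pentagon. Time sharing gives the convex hull.
Conversely, (\ref{fano}) bounds $nR_i$ by $\sum_tH(Y_{i,t})+o(n)$, and
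$n(R_1+R_2)$ by $\sum_tH(Y_{1,t},Y_{2,t})+o(n)$. The inputs are independent at
each time $t$. The corners of the resulting pentagon are thus averages of
corners of the pentagons in the statement. $\Box$

\end{document}
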